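# The Nearest Consensus Algorithm for a Digraph with No Spanning In-tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a dependency digraph with no spanning in-tree, we ask how small a change of the Laplacian matrix yields consensus with a prescribed asymptotic rate. For each fixed digraph and each unitarily invariant norm, we find the leading term of the least change as the rate tends to zero, and show that the consensus of every asymptotically optimal algorithm tends to that of the orthogonal projection method. We also find the highest rate attainable, over all networks of $n$ agents with a fixed number $d\ge2$ of leaders, when each agent changes its weights by at most $\varepsilon$ in total. As $n\to\infty$, it is asymptotic to $\varepsilon\log_d n$ if the weights must stay nonnegative, and to $\varepsilon n/((d-1)\ln n)$ if they may become negative.

## 1. INTRODUCTION

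The basic continuous-time algorithm $\dot x=-Lx$ equalizes arbitrary initial opinions exactly when the dependency digraph has a spanning in-tree [1, 2]. For other digraphs, Agaev and Chebotarev [3, 4] proposed the *orthogonal projection method*, which replaces the initial vector with the closest vector from which consensus is reached. In [4], they also constructed a matrix $\tilde L(\tau)$ that gives the same consensus without altering the initial vector. They noticed that its couplings can be repulsive, treated it as an approximation of $L$ in a problem inverse to that of Eckart and Young [5], and minimized its distance from $L$ over the parameter $\tau$.

This leaves three questions. How close to $L$ can an *arbitrary* consensus algorithm with a given rate be? Does the nearest algorithm select the projection consensus, given that weak hubs and background links generally select a different one [6]? Is anything gained by repulsion?

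The first question is a nearest stable matrix problem. Such problems are nonconvex and are usually treated by local optimization; see [7], which also solves the $2\times2$ case. The effect of weak links is well understood for undirected graphs, where Fiedler's inequality [8] bounds the rate by $n/(n-1)$ times the least degree. For nonsymmetric doubly stochastic matrices, Mehta and Schulman [9] showed that the spectral gap can exceed the edge expansion by a factor of $\sqrt n$, and never by more than $35n$. Negative weights are known to accelerate averaging on some graphs [10]. To our knowledge, these works and their successors do not answer the three questions.

The present paper answers them in two regimes. In Section 3, the digraph is arbitrary but fixed, and the rate tends to zero. The least change is then governed by the geometric mean of the nonzero singular values of the centered matrix of maximum in-forests, and optimality forces the projection consensus in the limit. In Sections 4 and 5, the number of agents tends to infinity. We prove an asymptotically sharp version of Fiedler's inequality for digraphs and find the best rates for networks with several leaders, with and without repulsion. The two rates differ exponentially. The notation is collected in Section 2, and the proofs are in the Appendix.

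## 2. BASIC CONCEPTS AND PRELIMINARY RESULTS

### 2.1. The consensus algorithm and the projection method

Let $a_{ij}\ge0$ be the weight with which agent $i$ depends on agent $j\ne i$. Put $a_{ii}=0$, $A=(a_{ij})$, and $\mathbf 1=(1,\dots,1)^{\rm T}$. The algorithm under study is
$$\dot x(t)=-Lx(t),\qquad L=\operatorname{diag}(A\mathbf 1)-A.$$
Matrices $L$ of this form are called *Laplacian*. The dependency digraph has an arc $(i,j)$ whenever $a_{ij}>0$, and $L_{ii}$ is the *out-degree* of $i$. A *final class* is a strong component that no arc leaves, and a *leader* is a final class with one vertex. There is no spanning in-tree if and only if the number $d$ of final classes is at least 2.

We use the following facts [1, 2]. Zero is a semisimple eigenvalue of $L$ of multiplicity $d$, and the other eigenvalues have positive real parts. The matrices $e^{-tL}$, $t\ge0$, are stochastic. As $t\to\infty$, they tend to the eigenprojection $\tilde J$ of $L$, which equals the normalized matrix of maximum in-forests.

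Let $S$ be the orthogonal projection onto $\mathcal R(L)\oplus\operatorname{span}(\mathbf 1)$, where $\mathcal R$ denotes the range. Its null space
$$\mathcal N(S)=\{y:\ y^{\rm T}L=0,\ y^{\rm T}\mathbf 1=0\}$$
has dimension $d-1$. By [4], $\tilde JS=\mathbf 1\alpha^{\rm T}$ for some vector $\alpha$. We call $\alpha^{\rm T}x(0)$ the *projection consensus*. The vector $\alpha$ is the unique solution of
$$\alpha^{\rm T}L=0,\qquad \alpha^{\rm T}\mathbf 1=1,\qquad S\alpha=\alpha. \tag{1}$$
In particular, if all final classes are leaders, then the projection consensus is the arithmetic mean of the leaders' opinions.

### 2.2. Corrections and the rate of consensus

A *correction* is any real $n\times n$ matrix $\Delta$ with $\Delta\mathbf 1=0$; it may create new links. The corrected algorithm is $\dot x=-Mx$, where $M=L+\Delta$. The correction is *cooperative* if $M$ is Laplacian. Otherwise, some agent is repelled by another.

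Let $Q=I-n^{-1}\mathbf 1\mathbf 1^{\rm T}$, and let $M^\circ$ be the restriction of $QM$ to $\mathbf 1^\perp$. The spectrum of $M$ consists of one zero and the spectrum of $M^\circ$. The *rate* of the algorithm is
$$\rho(M)=\min\{\operatorname{Re}\lambda:\ \lambda\text{ is an eigenvalue of }M^\circ\}.$$
If $\rho(M)>0$, then $e^{-tM}=\mathbf 1\pi(M)^{\rm T}+O(e^{-\gamma t})$ for every $\gamma<\rho(M)$. Here $\pi(M)$ is the unique vector with $\pi^{\rm T}M=0$ and $\pi^{\rm T}\mathbf 1=1$. Thus the projection consensus is reached from all initial vectors exactly when $\pi(M)=\alpha$.

## 3. THE NEAREST CONSENSUS ALGORITHM

Fix a unitarily invariant norm, such as the Euclidean (Frobenius) norm $\|\cdot\|_E$ or the spectral norm. The *price of consensus at rate* $\gamma>0$ is
$$p(\gamma)=\min\{\|\Delta\|:\ \Delta\mathbf 1=0,\ \rho(L+\Delta)\ge\gamma\}.$$
The minimum exists, since the admissible set is closed and contains $\gamma Q$.

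The matrix $Q\tilde J$ is the matrix of maximum in-forests with its column means subtracted. It is a projection of rank $d-1$, so its nonzero singular values $\sigma_1,\dots,\sigma_{d-1}$ are at least 1. Put
$$g=(\sigma_1\cdots\sigma_{d-1})^{1/(d-1)}.$$

**Theorem 1.** *Fix a Laplacian matrix $L$ with $d\ge2$ final classes and a unitarily invariant norm. The following statements hold as $\gamma\to0+$.*

1. *The price of consensus is*
$$p(\gamma)=\frac{\gamma}{g}\,\|I-S\|+O(\gamma^2).$$
2. *There are corrections $\Delta_\gamma$, independent of the norm, such that $\rho(L+\Delta_\gamma)=\gamma$, $\|\Delta_\gamma\|=p(\gamma)+O(\gamma^2)$, and $\pi(L+\Delta_\gamma)=\alpha$.*
3. *If any corrections $\Delta_\gamma$ satisfy $\rho(L+\Delta_\gamma)\ge\gamma$ and $\|\Delta_\gamma\|=(1+o(1))p(\gamma)$, then $\pi(L+\Delta_\gamma)\to\alpha$.*

The leading term is $\gamma\sqrt{d-1}/g$ in the Euclidean norm and $\gamma/g$ in the spectral norm. By item 3, two different principles select the same consensus: the least change of the opinions and, at low rates, the least change of the algorithm.

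For comparison, the matrix of [4] is $\tilde L(\tau)=\tau^{-1}(I-S)+LS$, and its rate is $\tau^{-1}$ for large $\tau$. Since $(I-S)(\tilde L-L)=\tau^{-1}(I-S)$, it costs at least $\gamma\|I-S\|$ at rate $\gamma$. For undirected graphs, $g=1$ and $LS=L$, so $\tilde L$ is asymptotically optimal. For digraphs, the factor $g$ is unbounded: two leaders heading disjoint groups of $n/2$ agents give $g=\sqrt{n/2}$.

**Example 1.** In the seven-agent system of [4, Example 1], $Q\tilde J=(Qh)v^{\rm T}$, where
$$h=\bigl(1,1,1,0,0,\tfrac8{11},\tfrac4{11}\bigr)^{\rm T},\qquad v=\tfrac15(2,2,1,-2,-3,0,0)^{\rm T}.$$
Hence $g^2=2152/1925$, and $p(\gamma)/\gamma\to0.9457\ldots$ in the Euclidean norm. On the other hand, $\|\tilde L(\gamma^{-1})-L\|_E=(\gamma^2+9/2)^{1/2}$.

## 4. FIEDLER'S INEQUALITY FOR DIGRAPHS

The remainder in Theorem 1 depends on $L$, so that theorem does not say what a weak correction can achieve in a large network. To find this, we first bound the rate of a Laplacian matrix in terms of a few small out-degrees.

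One small out-degree imposes no restriction, since all agents can follow one leader arbitrarily fast. Two or more do impose one.

**Theorem 2.** *Fix $d\ge2$ and $q_1,\dots,q_d>0$, and define $T>0$ by*
$$e^{-q_1T}+\dots+e^{-q_dT}=1.$$
*The supremum of $\rho(M)$ over the Laplacian matrices $M$ of order $n$ with $M_{ii}\le q_i$ for $i=1,\dots,d$ equals*
$$\frac{\ln n}{T}+O(\ln\ln n),\qquad n\to\infty.$$

In particular, a digraph whose second smallest out-degree is $q$ has rate at most $q(\log_2n+O(\ln\ln n))$, and the leading term cannot be improved.

The upper bound is a short trace estimate. The main point is that this estimate is asymptotically attained.

## 5. WEAK CORRECTIONS OF NETWORKS WITH SEVERAL LEADERS

A *network with $d$ leaders* is a digraph with exactly $d$ final classes, all of them leaders. We measure a correction by the largest total change of weights made by one agent:
$$\operatorname{eff}(\Delta)=\max_i\sum_{j\ne i}|\Delta_{ij}|.$$

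**Theorem 3.** *Fix $d\ge2$ and $\varepsilon>0$. Consider the supremum of $\rho(L+\Delta)$ over all networks of $n$ agents with $d$ leaders and all corrections with $\operatorname{eff}(\Delta)\le\varepsilon$.*

1. *For cooperative corrections that lead to the projection consensus, it equals $\varepsilon d/(d-1)$.*
2. *For all cooperative corrections, it equals $\varepsilon(\log_dn+O(\ln\ln n))$ as $n\to\infty$.*
3. *For arbitrary corrections, it equals*
$$(1+o(1))\,\frac{\varepsilon n}{(d-1)\ln n},\qquad n\to\infty.$$
*The same formula holds if the corrections are required to lead to the projection consensus.*

Thus, to obtain a rate $F$ times greater than $\varepsilon$, with $F$ large, one needs $d^{(1+o(1))F}$ agents without repulsion and only $(1+o(1))(d-1)F\ln F$ agents with it. The network used for item 3 consists essentially of directed paths with equal weights, each ending in a leader. On that same network, all cooperative corrections obey the logarithmic bound of item 2.

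**Remark 1.** The upper bound in item 3 uses only the inequality $\operatorname{tr}e^{-tL}\ge d$. It therefore also holds when the final classes are arbitrary undirected graphs.

For unrestricted final classes, the logarithm in item 3 disappears.

**Proposition 1.** *Let $d\ge2$ and $n\ge3d$. The supremum of $\rho(L+\Delta)$ over all Laplacian matrices of order $n$ with $d$ final classes and all corrections with $\operatorname{eff}(\Delta)\le\varepsilon$ lies between $\varepsilon n/(12d)$ and $40\varepsilon n/d$.*

The upper estimate is a counterpart, for signed corrections, of the linear bound in [9].

**Remark 2.** The rate $\rho$ is an asymptotic exponent. Duhamel's formula gives $\|e^{-t(L+\Delta)}-e^{-tL}\|_\infty\le e^{2\varepsilon t}-1$, so the fast decay in Theorem 3 can begin only after a transient of order at least $1/\varepsilon$. The theorem makes no claim about the size of this transient.

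## 6. CONCLUSION

For each fixed digraph with no spanning in-tree, we have found the leading term, at low rates, of the distance to the nearest consensus algorithm. The consensus of the nearest algorithms tends to the projection consensus (Theorem 1). We have also obtained an asymptotically sharp degree bound for digraphs (Theorem 2) and the highest rates that weak corrections can create in large networks with a fixed number of leaders (Theorem 3). In such networks, repulsive couplings raise the attainable rate from logarithmic to almost linear in the number of agents. The exact price $p(\gamma)$ for a given digraph at a rate that is not small is not determined here.

## APPENDIX

**Proof of Theorem 1.** Put $k=d-1$ and $Z=Q\tilde J$. Since $QLQ=QL$, we have $e^{-tL^\circ}=Qe^{-tL}\to Z$ on $\mathbf 1^\perp$. Hence $Z$ acts on $\mathbf 1^\perp$ as the eigenprojection of $L^\circ$, whose zero eigenvalue is semisimple of multiplicity $k$.

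Take a singular value decomposition $Z=X\Sigma Y^{\rm T}$, where $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$ and the $n\times k$ matrices $X,Y$ have orthonormal columns. The equalities $Z^2=Z$, $\mathbf 1^{\rm T}Z=0$, $Z\mathbf 1=0$, and $ZL=0$ give
$$\Sigma Y^{\rm T}X=I,\qquad X^{\rm T}\mathbf 1=Y^{\rm T}\mathbf 1=0,\qquad Y^{\rm T}L=0,\qquad YY^{\rm T}=I-S.$$

For a small correction $\Delta$ and $M=L+\Delta$, let $Z_\Delta$ be the spectral projection of $M^\circ$ for its $k$ eigenvalues near zero. It is real and depends analytically on $\Delta$ [11]. The real parts of the other eigenvalues stay above a positive constant. The columns of $X_\Delta=Z_\Delta X=X+O(\|\Delta\|)$ form a basis of the range of $Z_\Delta$. Therefore $M^\circ X_\Delta=X_\Delta F(\Delta)$, where the spectrum of the $k\times k$ matrix $F(\Delta)$ consists of the $k$ small eigenvalues. Multiplying by $\Sigma Y^{\rm T}$, we obtain
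$$F(\Delta)=(\Sigma Y^{\rm T}X_\Delta)^{-1}\Sigma Y^{\rm T}\Delta X_\Delta=\Sigma Y^{\rm T}\Delta X+O(\|\Delta\|^2). \tag{A.1}$$

*The lower bound.* As $p(\gamma)\le\gamma\|Q\|$, it suffices to consider $\Delta=O(\gamma)$ with $\rho(M)\ge\gamma$. Then $|\det F(\Delta)|\ge\gamma^k$, and (A.1) yields
$$|\det(Y^{\rm T}\Delta X)|\ge(\gamma/g)^k(1-O(\gamma)).$$
Let $s_i$ and $s_i'$ be the singular values of $Y^{\rm T}\Delta X$ and $\Delta X$, in decreasing order. Then $s_i\le s_i'$, and $s_i'$ does not exceed the $i$th singular value of $\Delta$. A unitarily invariant norm is a monotone, symmetric, convex function of the singular values [12], and $I-S$ has $k$ singular values equal to 1, the others being 0. Consequently,
$$\frac{\|\Delta\|}{\|I-S\|}\ \ge\ \frac1k\sum_i s_i'\ \ge\ \frac1k\sum_i s_i\ \ge\ \Bigl(\prod_i s_i\Bigr)^{1/k}\ \ge\ \frac\gamma g-O(\gamma^2). \tag{A.2}$$

*The construction.* We use the geometric mean decomposition [13]: $\Sigma=URV^{\rm T}$, where $U,V$ are real orthogonal and $R$ is upper triangular with all diagonal entries $g$. To obtain it, choose a unit vector $\xi$ with $\|\Sigma\xi\|_2=g$, which exists because $g$ lies between the extreme singular values. Pass to orthonormal bases starting with $\xi$ and $\Sigma\xi/g$, and repeat with the remaining block, whose determinant has modulus $g^{k-1}$.

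The matrix $W=VU^{\rm T}$ is orthogonal, and all eigenvalues of $\Sigma W=URU^{\rm T}$ equal $g$. By (A.1), the analytic map $C\mapsto F(YCX^{\rm T})$ has the invertible derivative $C\mapsto\Sigma C$ at zero. By the inverse function theorem, there is $C_\gamma=(\gamma/g)W+O(\gamma^2)$ such that
$$F(\Delta_\gamma)=(\gamma/g)\Sigma W,\qquad\text{where }\Delta_\gamma=YC_\gamma X^{\rm T}.$$
Then $\Delta_\gamma\mathbf 1=0$, $\rho(L+\Delta_\gamma)=\gamma$ for small $\gamma$, and $\|\Delta_\gamma\|=(\gamma/g)\|I-S\|+O(\gamma^2)$. By (1), $\alpha^{\rm T}Y=\alpha^{\rm T}SY=0$, so $\alpha^{\rm T}(L+\Delta_\gamma)=0$. Together with (A.2), this proves items 1 and 2.

*Item 3.* Write $\Delta=\Delta_\gamma$. All members of (A.2) now agree up to $o(\gamma)$, so $s_i'-s_i=o(\gamma)$ for each $i$. Hence
$$\|S\Delta X\|_E^2=\sum_i\bigl((s_i')^2-s_i^2\bigr)=o(\gamma^2).$$
Since $S\alpha=\alpha$, we get $\alpha^{\rm T}\Delta X_\Delta=o(\gamma)$.

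The vector $v=\pi(M)-\alpha$ lies in $\mathbf 1^\perp$ and satisfies $v^{\rm T}M=-\alpha^{\rm T}\Delta$. As $F=O(\gamma)$ and $|\det F|\ge\gamma^k$, we have $F^{-1}=O(\gamma^{-1})$. Thus
$$v^{\rm T}X_\Delta=-\alpha^{\rm T}\Delta X_\Delta F^{-1}=o(1).$$
On the null space of $Z_\Delta$, the operator $M^\circ$ has a uniformly bounded inverse. For unit vectors $\xi$ in this space, $v^{\rm T}\xi=-\alpha^{\rm T}\Delta(M^\circ)^{-1}\xi=O(\gamma)$. Since $Z_\Delta\to Z$ and $X_\Delta\to X$, these two estimates imply $v\to0$. ∎

**Proof of Theorem 2.** *The upper bound.* Let $\gamma=\rho(M)>1/T$ and $q=\min_iq_i$. The diagonal entries of $e^{-tM}$ are at least $e^{-tM_{ii}}$, so
$$\sum_{i=1}^de^{-q_it}\le\operatorname{tr}e^{-tM}\le1+(n-1)e^{-\gamma t}.$$
At $t=T-1/\gamma$, the left-hand side is at least $1+q/\gamma$. Hence $n\ge(q/\gamma)e^{\gamma T-1}$, and $\gamma T\le\ln n+\ln\ln n+O(1)$.

*The lower bound.* For every large $\gamma$, we construct an admissible matrix of order at most $\gamma^{O(1)}e^{\gamma T}$ with rate at least $\gamma$. The constants depend only on $q_1,\dots,q_d$. The idea of realizing a spectrum through its traces and the power series of $\det(I-zP)$ comes from the nonnegative inverse eigenvalue problem [14, 15]. Here we must also prescribe diagonal entries and obtain the best exponent in the order of the matrix.

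Write $[z^j]f$ for the coefficient of $z^j$ in $f$. The following observation is familiar from the theory of discrete self-decomposable distributions [16].

**Lemma A.1.** *If $\nu_1\ge\nu_2\ge\dots\ge0$ and $\sum_{j\ge0}\omega_jz^j=\exp\sum_{j\ge1}\nu_jz^j/j$, then $0\le j\omega_j\le(j-1+\nu_1)\omega_{j-1}$ for $j\ge1$.*

**Proof of Lemma A.1.** Clearly $\omega_j\ge0$. Differentiation gives $j\omega_j=\sum_{i=1}^j\nu_i\omega_{j-i}$. Replacing $\nu_i$ with $\nu_{i-1}$ for $i\ge2$ bounds this sum by $\nu_1\omega_{j-1}+(j-1)\omega_{j-1}$. ∎

Assume $q_1\ge\dots\ge q_d$, and put
$$w=\gamma^2,\qquad r=1-\gamma^{-1},\qquad \beta_i=1-q_i/w,\qquad\beta=\beta_d,\qquad t_j=\sum_{i=1}^d\beta_i^j.$$
We have $t_1>1$, and $t_j\le1$ for $j\ge wT$. Therefore
$$\psi(z)=\sum_{j\ge1}\max(t_j-1,0)\,\frac{z^j}j$$
is a nonzero polynomial of degree at most $wT$ with nonnegative coefficients. For $x\ge1$, we have $\psi(x)\le d(1+\ln(wT))x^{wT}$, whence
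$$\psi(1/\beta)=O(\ln\gamma),\qquad \Psi:=\psi(1/r)=O(e^{\gamma T}\ln\gamma). \tag{A.3}$$
Define
$$h=e^{-\psi},\qquad G_l(z)=h(z)\prod_{i=l}^d(1-\beta_iz)^{-1},\quad l=1,\dots,d.$$

*Step 1: the coefficients of $G_1$ are positive and nonincreasing.* Indeed, $G_1=\exp\sum_{j\ge1}\min(1,t_j)z^j/j$, and Lemma A.1 applies with $\nu_1=1$.

*Step 2: for some $j_0=\gamma^{O(1)}$, the coefficients of every $G_l$ with indices $j\ge j_0$ are positive and decreasing.* Let
$$H(z)=(1-z/\beta)h(z/\beta)=\sum_i\eta_iz^i.$$
The numbers $|\eta_i|$ are bounded by the coefficients of $(1+z/\beta)e^{\psi(z/\beta)}$. By (A.3) and the bound on $\deg\psi$, there is a constant $C$ with
$$H(1)\le-\gamma^{-C},\qquad\sum_ii|\eta_i|\le\gamma^C.$$

Let $\omega_j$ be the coefficients of $\prod_{i=l}^d(1-\beta_iz/\beta)^{-1}$, with $\omega_j=0$ for $j<0$. For $j\ge0$, they are positive and nondecreasing, because one factor is $(1-z)^{-1}$. Lemma A.1 gives $j\omega_j\le(j+d-1)\omega_{j-1}$. Thus, for $j\ge1$ and $0\le i\le j$,
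$$1\ge\frac{\omega_{j-i}}{\omega_j}\ge\prod_{a=1}^{d-1}\frac{j-i+a}{j+a}\ge1-\frac{di}j.$$
The outer bounds also hold for $i>j$. Consequently,
$$[z^j]\bigl((1-z)G_l\bigr)=\beta^j\sum_i\eta_i\omega_{j-i}\le\beta^j\omega_j\Bigl(H(1)+\frac dj\sum_ii|\eta_i|\Bigr)<0$$
for $j>j_0:=\lceil d\gamma^{2C}\rceil$. So the coefficients of $G_l$ decrease from $j_0$ on. They tend to zero, since $G_l$ is analytic for $|z|<1/\beta$, and hence they are positive there.

*Step 3: truncation.* Put $m=\max(j_0,\lceil4wT\Psi\rceil)$ and $N=m+d-1$. Let $h_N$ be the Taylor polynomial of $h$ of degree at most $N$. Terms of degree greater than $N$ in $e^{-\psi}$ arise only from powers $\psi^k$ with $k>4\Psi$. For $|z|\le1/r$, this gives
$$|h(z)-h_N(z)|\le\sum_{k>4\Psi}\frac{\Psi^k}{k!}\le e^{-4\Psi}e^{e\Psi}<e^{-\Psi}\le|h(z)|.$$
Thus $h_N$ has no zeros in this disk.

*Step 4: a stochastic matrix with $\det(I-zP)=(1-z)h_N(z)$.* Define positive numbers
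$$c_j=[z^j]G_1\quad(0\le j<m),\qquad c_{m+l-1}=[z^{m+l-1}]G_l\quad(1\le l\le d).$$
Let $P_0$ be the upper bidiagonal matrix indexed by $0,\dots,N$ with diagonal $(0,\dots,0,\beta_1,\dots,\beta_d)$ and entries $(P_0)_{j,j+1}=c_{j+1}/c_j$.

Its row sums are at most 1. For $j<m$, this follows from Step 1. For $j=m+l-1<N$, the identity $G_{l+1}=(1-\beta_lz)G_l$ and Step 2 give $c_{j+1}+\beta_lc_j=[z^{j+1}]G_l\le c_j$. The last row has sum $\beta_d$. Therefore
$$P=P_0+(I-P_0)\mathbf 1e_0^{\rm T}$$
is stochastic, where $e_j$ denotes a coordinate vector. The determinant formula for a rank-one update, together with $z(I-P_0)=(I-zP_0)-(1-z)I$, gives
$$\det(I-zP)=(1-z)f(z)\prod_{i=1}^d(1-\beta_iz),$$
where
$$f(z)=e_0^{\rm T}(I-zP_0)^{-1}\mathbf 1=\sum_{j<m}c_jz^j+\sum_{l=1}^d\frac{c_{m+l-1}z^{m+l-1}}{\prod_{i\le l}(1-\beta_iz)}.$$

Let $f_l$ be this expression with only the first $l-1$ fractions retained. Then $f_l\prod_{i<l}(1-\beta_iz)$ is a polynomial of degree at most $m+l-2$. We claim that $G_1-f_l=O(z^{m+l-1})$ for $l=1,\dots,d+1$. This is clear for $l=1$. If it holds for some $l\le d$, multiplication by $\prod_{i<l}(1-\beta_iz)$ shows that
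$$[z^{m+l-1}](G_1-f_l)=[z^{m+l-1}]G_l=c_{m+l-1},$$
which proves the claim for $l+1$. Taking $l=d+1$, we conclude that $f\prod_{i\le d}(1-\beta_iz)=h_N$.

By Step 3, all eigenvalues of $P$ other than the simple eigenvalue 1 have modulus less than $r$. The Laplacian matrix $M=w(I-P)$ therefore has $\rho(M)\ge w(1-r)=\gamma$. Its last $d$ diagonal entries are $q_1,\dots,q_d$, and its order is $m+d\le\gamma^{C'}e^{\gamma T}$ for a constant $C'$.

Given a large $n$, take $\gamma=(\ln n-(C'+1)\ln\ln n)/T$, so that this order is at most $n$. Add the missing vertices, each with a single arc of weight $\gamma$ to vertex 0, and renumber the vertices. ∎

**Proof of Theorem 3.** Scaling $L$ and $\Delta$ together, we may assume $\varepsilon=1$.

1\. Let $M=L+\Delta$ be Laplacian with $\alpha^{\rm T}M=0$. Then the leaders' rows of $M$ sum to zero. Their entries in the columns of the other agents are nonpositive, so these entries vanish. The leaders thus form a closed Laplacian block of order $d$ and trace at most $d$, whence $\rho(M)\le d/(d-1)$. Equality holds when the correction joins the leaders by a complete digraph with weights $1/(d-1)$ and every other agent follows one leader with weight 2.

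2\. After a cooperative correction, the $d$ leaders have out-degrees at most 1. Theorem 2 with $q_i=1$ and $T=\ln d$ gives the upper bound. Conversely, take the matrix $M$ constructed in its proof, and obtain $L$ by replacing the rows $m,\dots,m+d-1$ with zeros. Every other vertex has a path to $m$, so $L$ is a network with $d$ leaders. Moreover, $\operatorname{eff}(M-L)=1$.

3\. *The upper bound* rests on the following lemma.

**Lemma A.2.** *Let $L$ be any Laplacian matrix and $\Delta$ a correction with $\operatorname{eff}(\Delta)\le1$. Let $s>4$, $\eta=2/(s-2)$, and $R=(sI+L)^{-1}$. For a measurable function $\chi:[0,\infty)\to[0,1]$, put*
$$G(\Delta)=\int_0^\infty\chi(t)e^{-st}e^{-t(L+\Delta)}\,dt.$$
*Then $0\le G(0)_{ij}\le R_{jj}$ and $|G(\Delta)_{ij}-G(0)_{ij}|\le\eta R_{jj}$ for all $i,j$.*

**Proof of Lemma A.2.** The matrix $R=\int_0^\infty e^{-st}e^{-tL}dt$ is nonnegative with row sums $1/s$, and $0\le G(0)\le R$ entrywise. For $i\ne j$, we have $(s+L_{ii})R_{ij}=\sum_ka_{ik}R_{kj}$. Hence the positive maximum of column $j$ can only be attained at $i=j$, which proves the first assertion.

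Let $\bar\Delta=(|\Delta_{ij}|)$; its row sums are at most 2. Expand $e^{-t(L+\Delta)}$ by iterating Duhamel's formula, take absolute values, and integrate against $e^{-st}$. This gives, entrywise,
$$|G(\Delta)-G(0)|\le\sum_{k\ge1}(R\bar\Delta)^kR.$$
The row sums of $(R\bar\Delta)^k$ are at most $(2/s)^k$, so the $(i,j)$ entry on the right is at most $\eta R_{jj}$. ∎

Let $M=L+\Delta$ and $\gamma=\rho(M)>0$. Lemma A.2 with $\chi=1$ gives
$$(1-\eta)\operatorname{tr}R\le\operatorname{tr}(sI+M)^{-1}\le\frac1s+\frac n\gamma. \tag{A.4}$$

Now let $\chi$ be the indicator of $[t_0,\infty)$, and let $G=G(\theta\Delta)$ with $0\le\theta\le1$. Since $\Delta$ has zero row sums, the lemma yields
$$\operatorname{tr}(\Delta G)=\sum_j\sum_{i\ne j}\Delta_{ji}(G_{ij}-G_{jj})\le(1+2\eta)\operatorname{tr}R.$$
We have $\frac{d}{d\theta}\operatorname{tr}e^{-t(L+\theta\Delta)}=-t\operatorname{tr}(\Delta e^{-t(L+\theta\Delta)})$. Integrating the last estimate over $\theta$ and using (A.4), we obtain
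$$\int_{t_0}^\infty\bigl(\operatorname{tr}e^{-tL}-\operatorname{tr}e^{-tM}\bigr)\frac{e^{-st}}t\,dt\le\frac{1+2\eta}{1-\eta}\Bigl(\frac1s+\frac n\gamma\Bigr). \tag{A.5}$$

We may assume $\gamma\ge n/(d\ln n)$. Take $s=\ln n$ and $t_0=2\gamma^{-1}\ln n$, so that $\eta\to0$ and $st_0\le2d(\ln n)^3/n$. The leaders give $\operatorname{tr}e^{-tL}\ge d$, while $\operatorname{tr}e^{-tM}\le1+1/n$ for $t\ge t_0$. Also, $\int_x^\infty u^{-1}e^{-u}du\ge\ln(1/x)-1$ for $0<x\le1$. The left-hand side of (A.5) is therefore at least $(1-o(1))(d-1)\ln n$. This proves the upper bound.

*The construction.* Let $N=\lfloor(n-1)/(d-1)\rfloor$, and let $w\ge2$ be a parameter. The network contains $d-1$ disjoint paths $1\to2\to\dots\to N$ with arc weights $w$, and one further leader with state $x_0$. Any remaining agents follow this leader with weight $w$. The Laplacian matrix of one path is $w(I-K-e_Ne_N^{\rm T})$, where $K$ is the nilpotent shift with $K_{k,k+1}=1$.

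Put $\delta=1/(2d^2w)$ and
$$c_k=\max\{(1-1/w)^{k-1},\delta\}\quad(1\le k\le N),\qquad c_{N+1}=0.$$
Define
$$B=I-\sum_{k=2}^N(1-c_k)e_ke_{k-1}^{\rm T},\qquad D=\operatorname{diag}(c_k-c_{k+1}),\qquad E=B^{-1}D.$$
The matrix $E$ is nonnegative and lower triangular. Direct multiplication gives $KB-BK=e_Ne_N^{\rm T}-D$. Since $B^{-1}e_N=e_N$, it follows that
$$B^{-1}KB=K+e_Ne_N^{\rm T}-E. \tag{A.6}$$

The row sums $u_k$ of $E$ satisfy
$$u_k=(1-c_k)u_{k-1}+c_k-c_{k+1},\qquad u_0=0.$$
For $k<N$, we have $c_k-c_{k+1}\le c_k/w$, so $u_k\le1/w$ by induction. Let $k_0=1+\lceil w\ln(1/\delta)\rceil$. For $k_0\le k<N$, we have $c_k=c_{k+1}=\delta$ and $u_k=(1-\delta)u_{k-1}$. Hence, if $N\ge k_0+\delta^{-1}\ln(2d^2)$, then
$$\sum_{j<N}E_{Nj}\le u_{N-1}\le\delta,\qquad u_N\le2\delta\le1/w. \tag{A.7}$$
For a suitable constant $C=C(d)$, this condition on $N$ follows from $N\ge w(\ln w+C)$. Choose $w$ to give equality. Then $w=(1+o(1))N/\ln N$.

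Let $\mu$ be the mean of the current states of all $d$ leaders. On each path, with state vector $y$, use the algorithm
$$\dot y=-\bigl((w-1)I-wB^{-1}KB\bigr)(y-\mu\mathbf 1). \tag{A.8}$$
By (A.6), this adds to the original equation of agent $k$ the terms
$$w\sum_{j<k}E_{kj}(y_k-y_j)+(1-wu_k)(y_k-\mu).$$
They vanish on constant vectors, and the coefficients of the other agents' states have total modulus at most $wu_k+(1-wu_k)=1$.

Let $\dot x_0$ be minus the sum of the derivatives of the other $d-1$ leaders. The deviations of all $d$ leaders from $\mu$ sum to zero, so
$$\dot x_0=(1-wu_N)(x_0-\mu)-w\sum_{\text{paths}}\ \sum_{j<N}E_{Nj}(y_N-y_j).$$
By (A.7), the coefficients of the other agents here have total modulus at most $1-1/d+2(d-1)w\delta<1$. We have thus defined a correction with $\operatorname{eff}(\Delta)\le1$.

By construction, $\mu$ is constant. Take as coordinates $\mu$, the vectors $y-\mu\mathbf 1$, and the states of the followers of $x_0$. In these coordinates, the system is block triangular. Since $B^{-1}KB$ is nilpotent, (A.8) shows that $L+\Delta$ has a simple eigenvalue 0, and that its other eigenvalues are $w-1$ and possibly $w$. Hence
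$$\rho(L+\Delta)=w-1=(1+o(1))\frac n{(d-1)\ln n}.$$
All states tend to $\mu(0)$, which is the projection consensus. ∎

**Proof of Proposition 1.** Let $\varepsilon=1$. The zero eigenvalues of $L$ contribute $d/s$ to $\operatorname{tr}R$, and the other contributions have positive real parts. Inequality (A.4) with $s=10$ therefore gives $\gamma\le40n/(3d-4)\le40n/d$.

For the lower bound, put $m=\lfloor n/(3d)\rfloor$ and $w=m/2\ge n/(12d)$. Take one leader and $d-1$ copies of the following digraph: a path $1\to\dots\to2m+1$ with weights $w$, together with arcs of weight $w/m$ from $2m+1$ to each of $2,\dots,m+1$. The remaining agents follow the leader with weight $w$. There are $d$ final classes.

In each copy, give each of the vertices $m+1,\dots,2m$ an arc of weight $-w/m$ to vertex 1 and an arc of weight $w/m$ to the leader. Then $\operatorname{eff}(\Delta)=1$.

Write the diagonal block of $L+\Delta$ for one copy as $w(I-P)$. All cycles of $P$ pass through $m+1$, and their lengths are $m+1,\dots,2m$. For each length there are exactly two cycles, of weights $1/m$ and $-1/m$. Hence $\det(I-zP)=1$, so $P$ is nilpotent and $\rho(L+\Delta)=w$. ∎
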